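# BAYESIAN ADAPTATION TO STRUCTURE USING A GAUSSIAN RANDOM FIELD WITH ITERATED RANDOM BANDWIDTH

Claude

*Autonomous unpublished manuscript*

We study the prior obtained by letting the bandwidth of a squared exponential field depend on a second such field, whose bandwidth depends on a third, and so on. With one layer this is the Gaussian field with inverse Gamma bandwidth. Consider a bounded function of a fixed number of variables that can be evaluated to precision $\varepsilon$ by polylogarithmically many arithmetic operations and look-ups in tables of size $\varepsilon^{-\gamma}$. For one fixed prior, with a light-tailed random number of layers, we prove that the posterior contracts to any such function at the rate $n^{-1/(2+\gamma)}$, up to a logarithmic factor. This holds in density estimation, classification, Gaussian regression with known variance and white noise. The same prior therefore adapts to anisotropic, inhomogeneous and mixed smoothness, to compositions, to low-dimensional designs and, for designs with a bounded density, to discontinuities along smooth surfaces. In white noise we also prove a converse, which determines for every bounded function the best exponent, up to $1/2$, that fixed numbers of layers can approach.

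## 1. Introduction

Van der Vaart and van Zanten [28] showed that a squared exponential field, rescaled by the $d$th root $A$ of a Gamma variable, gives a posterior that adapts to the smoothness of a function of $d$ variables. Smoothness is only one reason why a function can be easy to estimate. It may also be rough only in a few places or directions, be smooth away from an edge, or be composed of functions of few variables. A single bandwidth does not adapt to anisotropy [4], and Gaussian priors are suboptimal by a power of $n$ for spatially inhomogeneous functions [1] and for compositions [13].

Remedies have mostly been designed for one structure at a time. They include a bandwidth for each coordinate [4], random projections [25], bandwidth priors tuned to the design [23, 29], and compositions of Gaussian fields with hard or soft variable selection [7, 10]. In this paper we show that the random bandwidth alone suffices for all the structures just listed, if the construction is iterated.

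Given a continuous function $H:[0,1]^d\to(0,\infty)$, the *squared exponential field with bandwidth* $H$ is the centered Gaussian field with covariance

$$
EW(t)W(t')=\Bigl(\frac{2H(t)H(t')}{H(t)^2+H(t')^2}\Bigr)^{d/2}\exp\Bigl(-\frac{2\|t-t'\|^2}{H(t)^2+H(t')^2}\Bigr).\tag{1.1}
$$

This is the standard nonstationary kernel of [12, 14, 18]. Let the *depth* $L\in\mathbb N$, the variable $A$ and standard normal variables $\tau_0,\tau_1,\ldots$ be independent, and put $\kappa=L^{-(d+3)}$. Start from $W_0=0$. Given everything drawn so far, let $W_{j+1}$ be a squared exponential field with bandwidth

$$
H_{j+1}(t)=\frac{1+\exp(\kappa\tau_jW_j(t))}{\kappa^{1/d}A}.\tag{1.2}
$$

Our prior is the law of $W=W_L$. Each bandwidth is thus a conditionally log-Gaussian field with an inverse Gamma floor. For $L=1$ we recover the prior of [28]. For $L=2$ we have a model of the type proposed in [18]. For general $L$ it is the covariance function construction of Dunlop, Girolami, Stuart and Teckentrup [9], with a floor and random scales added.

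The kernel (1.1) is locally isotropic, and each layer passes on one number per point. One might therefore expect the posterior to behave at best like a kernel smoother with a well-chosen local bandwidth. Our main result is that it does much more. It attains the rate associated with the length of any description of the true function from which individual values can be computed quickly. For fixed depth in white noise we show conversely that a polynomial rate of contraction implies that such a description exists.

The reason is the first factor in (1.1). If $H$ is large, the second factor is nearly one and $W$ is nearly a stationary function of $\log H$. A layer can then apply an arbitrary table to the output of the preceding layer. If $H$ is of order one, a layer can read a coordinate of $t$. We show that these two operations can run a program in a single real register. Minus the log prior probability of doing so is, up to logarithmic factors, at most the size of the tables.

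Little was known about rates for hierarchies of bandwidths. The paper [9] proves ergodicity in the depth, which concerns typical draws, whereas contraction rates depend on rare ones. Osborne and Teckentrup [17] obtain rates for nonstationary and deep Gaussian regression under Sobolev smoothness, and leave faster rates under structural assumptions to future work. The closest contraction results concern compositions of Gaussian fields and compositional truths. They use conditioning of the sample paths and a prior on the composition graph [10], or a tempered posterior or a special prior on the error variance [7]. Here the posterior is the ordinary one and the fields are not conditioned.

The individual rates that we obtain are attained by other methods, notably neural networks [6, 15, 19, 22]. A discrete prior that lists all programs would attain them simultaneously, in the spirit of [2]. What is new is that the Gaussian hierarchy (1.2) does so, and that this property characterizes its rates at large fixed depth. Our logarithmic factors are large, and we make no claim about computing the posterior.

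Section 2 states the statistical results. Section 3 derives the rates from two theorems on the prior, which are proved in Sections 4 and 5. Section 6 treats the examples.

### 1.1. Notation

The dimension $d$ is fixed and $T=[0,1]^d$. We write $\|\cdot\|_{2,\mu}$ for the norm of $L_2(\mu)$, $C^\alpha$ for the Hölder spaces, $\mathcal N$ for covering numbers and $\{x\}$ for the fractional part of $x$. Positive constants $c,C$ may change from line to line.

## 2. Main results

We consider two laws for the depth. *Random depth* means that $P(L=l)$ is proportional to $\exp(-l^{d+3})$. *Fixed depth* $l$ means that $L=l$. In neither case does the prior depend on $n$.

### 2.1. Statistical settings

In each setting the true parameter is a bounded measurable function $w_0:T\to\mathbb R$, and $w$ is given the law of $W$. Each setting comes with a loss and a family $\mathcal M$ of probability measures on $T$.

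- *Density estimation.* We observe a sample of size $n$ from the density $e^{w_0}$, modelled as $e^w/\int_Te^w$. The loss is the Hellinger distance, and $\mathcal M$ consists of Lebesgue measure.
- *Regression.* We observe $Y_i=w_0(t_i)+e_i$ for $i\le n$, with independent centered normal errors of known variance. The loss is $\|w-w_0\|_{2,\mu_n}$, for $\mu_n$ the empirical measure of the design, and $\mathcal M=\{\mu_n:n\ge1\}$. If the design points are sampled independently from a law $\mu$, we may instead take $\mathcal M=\{\mu\}$, and the results hold for almost every design.
- *Classification.* We observe $n$ independent copies of $(X,Y)$, where $X\sim G$ and $P(Y=1|X)=\Psi(w_0(X))$, for $\Psi$ the logistic or normal distribution function. The loss is $\|\Psi(w)-\Psi(w_0)\|_{2,G}$, and $\mathcal M=\{G\}$.
- *White noise.* We observe $w_0$ plus $n^{-1/2}$ times Gaussian white noise on $T$. The loss is the $L_2$-distance, and $\mathcal M$ consists of Lebesgue measure.

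The posterior *contracts at rate* $\varepsilon_n$ if, for some constant $C$, the posterior probability that the loss exceeds $C\varepsilon_n$ tends to zero in probability under $w_0$.

### 2.2. Programs with tables

A *program of size* $(J,b,N)$, where $N\ge2$, has an integer *mesh* $Q\le2^b$ and takes an input $z\in\{0,\ldots,Q\}^d$. It computes integers $y_1,\ldots,y_J$ of absolute value at most $2^b$, the first $d$ being the coordinates of $z$. Each later one is given by a fixed instruction of one of the following forms:

- a constant;
- the sum, difference or product of two earlier values;
- $\lfloor y/2^a\rfloor$, for an earlier value $y$ and a fixed integer $a\ge0$;
- $g(y)$, for an earlier value $y$ and a *table* $g$, which is an arbitrary function $\mathbb Z\to\mathbb Z$ that vanishes outside $\{0,\ldots,N-1\}$.

The output is $f(z)=y_J/Q$. Different instructions may use different tables. Since $\lfloor y/2^{b+1}\rfloor=-1_{y<0}$, comparisons and truncations take a bounded number of instructions.

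The program *approximates* $w$ *within* $\varepsilon$ relative to $\mathcal M$ if $Q\ge\varepsilon^{-2}$ and

$$
\sup_{\mu\in\mathcal M}\int\max_{z:\|z/Q-t\|_\infty\le1/Q}|f(z)-w(t)|^2\,d\mu(t)\le\varepsilon^2.\tag{2.1}
$$

For $\gamma\ge0$, let $\mathcal T^\gamma$ be the set of bounded measurable $w$ for which, for some $c$ and all small $\varepsilon$, this can be achieved with

$$
J\le(\log1/\varepsilon)^c,\qquad b\le(\log1/\varepsilon)^c,\qquad N\le\varepsilon^{-\gamma}(\log1/\varepsilon)^c.
$$

Let $\gamma(w)\in[0,\infty]$ be the infimum of all $\gamma>0$ for which, for some $c$ and all small $\varepsilon$, it can be achieved with

$$
J\le c,\qquad b\le c\log(1/\varepsilon),\qquad N\le\varepsilon^{-\gamma}.
$$

In both cases the program is described by $\varepsilon^{-\gamma}$ bits, up to a logarithmic factor. Thus $\gamma$ plays the role of an entropy exponent, to which the usual equation $\varepsilon^{-\gamma}=n\varepsilon^2$ attaches the rate $n^{-1/(2+\gamma)}$.

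### 2.3. Rates of contraction

**THEOREM 2.1.** *Let the depth be random. In each of the four settings, if $w_0\in\mathcal T^\gamma$ for some $\gamma\ge0$, then the posterior contracts at rate $n^{-1/(2+\gamma)}(\log n)^c$, for a constant $c$ that may depend on $w_0$.*

**THEOREM 2.2.** *Let $w_0$ be bounded and measurable and let $0<\rho<1/2$.*

- *If $\rho<1/(2+\gamma(w_0))$, then in each of the four settings the posterior contracts at rate $n^{-\rho}$ for every sufficiently large fixed depth.*
- *If $\rho>1/(2+\gamma(w_0))$, then in the white noise setting there is no fixed depth for which the posterior contracts at rate $n^{-\rho}$.*

In white noise, let $\rho_l(w_0)$ be the supremum of the exponents $\rho\in(0,1/2)$ attained at depth $l$, or zero if there are none. The second theorem says that, for every bounded $w_0$,

$$
\lim_{l\to\infty}\rho_l(w_0)=\sup_l\rho_l(w_0)=\frac1{2+\gamma(w_0)}.
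$$

### 2.4. Examples

**THEOREM 2.3.** *In each of the following cases $w\in\mathcal T^\gamma$ and $\gamma(w)\le\gamma$. In* (a)–(c) *the family $\mathcal M$ is arbitrary.*

(a) *The function $w$ is a continuous element of the anisotropic Besov space $B^{(\alpha_1,\ldots,\alpha_d)}_{p,q}(T)$, where $0<p,q\le\infty$ and $\gamma=\sum_i1/\alpha_i<p$.*

(b) *The function $w$ has dominating mixed Hölder–Nikolskii smoothness $\alpha>0$ in the uniform norm, and $\gamma=1/\alpha$.*

(c) *The function is a composition $w=g_q\circ\cdots\circ g_1$ of maps defined on unit cubes. Every coordinate of $g_i$ is affine or a $C^{\alpha_i}$-function of at most $d_i$ of its arguments, and*

$$
\gamma=\max_i\frac{d_i}{\alpha_i\prod_{j>i}(\alpha_j\wedge1)}.
$$

(d) *The function $w$ is in $C^\alpha(T)$, the measures in $\mathcal M$ are carried by one set with $\delta$-covering numbers $O(\delta^{-d_0})$, and $\gamma=d_0/\alpha$.*

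(e) *The function $w$ is a finite sum $\sum_iw_i1_{F_i}$ with $w_i\in C^\alpha(T)$ and $d\ge2$. Each $F_i$ is a finite intersection of sets $\{t:t_k\le v(t_{-k})\}$ with $v\in C^\beta[0,1]^{d-1}$, or their complements. The measures in $\mathcal M$ have uniformly bounded densities, and $\gamma=(d/\alpha)\vee(2(d-1)/\beta)$.*

Case (a) gives the rate $n^{-\alpha/(2\alpha+d)}$ for isotropic Besov spaces with $\alpha>d/p$, including $p<2$. Case (b) gives $n^{-\alpha/(2\alpha+1)}$ in any dimension, and case (c) includes additive and multi-index models. Case (d) gives $n^{-\alpha/(2\alpha+d_0)}$. Case (e) gives the larger of $n^{-\alpha/(2\alpha+d)}$ and the edge estimation rate $n^{-\beta/(2\beta+2d-2)}$, for all $\alpha$ and $\beta$. Up to logarithmic factors these agree with the minimax rates known in regression; see [15, 16, 19, 22, 29].

Smoothness is not required. For $0<\alpha\le1$ the nowhere differentiable function $\sum_k2^{-k\alpha}\operatorname{dist}(2^kt_1,\mathbb Z)$ belongs to $\mathcal T^0$, as is seen by truncating the series. It is therefore recovered at nearly the parametric rate.

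## 3. Iterated Gaussian fields

Let $\xi$ be white noise on $\mathbb R^d$. For $(t,s)\in\mathbb R^d\times\mathbb R$ set

$$
Z(t,s)=\int\phi_{t,s}\,d\xi,\qquad\phi_{t,s}(u)=(4/\pi)^{d/4}e^{-ds/2}\exp(-2e^{-2s}\|t-u\|^2).
$$

With $\Phi(s)=(\cosh s)^{-d/2}$, a Gaussian integral gives

$$
EZ(t,s)Z(t',s')=\Phi(s-s')\exp\Bigl(-\frac{2\|t-t'\|^2}{e^{2s}+e^{2s'}}\Bigr).\tag{3.1}
$$

Hence $t\mapsto Z(t,\log H(t))$ has covariance (1.1). Given $L=l$, put

$$
s_0=-\log(\kappa^{1/d}A),\qquad S(v)=s_0+\log(1+e^v),
$$

and let $\sigma_j=\kappa\tau_j$ for $j<l$ and $\sigma_l=1$. With independent copies $Z_j$ of $Z$, the prior is then the law of $W=V_l$, where

$$
V_0=0,\qquad V_j(t)=\sigma_jZ_j\bigl(t,S(V_{j-1}(t))\bigr).\tag{3.2}
$$

**THEOREM 3.1.** *Let $B\in\mathbb N$. There is a constant $C$, depending only on $B$, $d$ and the law of $A$, with the following property. Let $\|w_0\|_\infty\le B$, let $\mu$ be a probability measure on $T$ and let $0<\varepsilon<1/2$. Suppose a program of size $(J,b,N)$ approximates $w_0$ within $\varepsilon$ relative to $\{\mu\}$, and put $I=J(1+b/\log N)^2$. Then, for every $l\ge CI^2$,*

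$$
-\log P\bigl(\|W-w_0\|_{2,\mu}\le C\varepsilon,\ \|W\|_\infty\le C\bigm|L=l\bigr)\le N^{1+CI^2/l}\Bigl(l\log\frac N\varepsilon\Bigr)^C.\tag{3.3}
$$

**THEOREM 3.2.** *Let the depth be random or fixed. There are constants $c,C$ and compact sets $\mathcal B_R\subset C(T)$ such that, for all large $R$ and $0<\varepsilon<1/2$,*

$$
P(W\notin\mathcal B_R)\le e^{-cR},\qquad\log\mathcal N(\varepsilon,\mathcal B_R,\|\cdot\|_\infty)\le CR\Bigl(\log\frac R\varepsilon\Bigr)^{d+2}.\tag{3.4}
$$

*If the depth is fixed, then for all $a,\eta>0$ there is a constant $c'$ with the following property. For large $R$, every element of $\mathcal B_R$ is approximated within $R^{-a}$, relative to all probability measures, by a program with $J\le c'$, $b\le c'\log R$ and $N\le R^{1+\eta}$.*

To deduce the upper bounds of Section 2 we use the general contraction theorem ([11], Chapter 8). Let $\varepsilon_n\le\bar\varepsilon_n\to0$ with $n\varepsilon_n^2\to\infty$. The posterior contracts at rate $\bar\varepsilon_n$ under the following two conditions.

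- The prior gives mass at least $e^{-n\varepsilon_n^2}$ to the set of $w$ for which the log likelihood ratio of $w_0$ to $w$, for the full data, has mean and variance at most $n\varepsilon_n^2$ under $w_0$.
- A set of prior mass at least $1-e^{-5n\varepsilon_n^2}$ can be covered by $e^{n\bar\varepsilon_n^2}$ balls of radius $\bar\varepsilon_n$.

The distance is the Hellinger distance in density estimation and classification, where it dominates a multiple of the loss. In the two Gaussian settings it is the loss itself. In all cases it is at most $C\|w-w'\|_\infty$ when $\|w-w'\|_\infty\le1$. For densities this is Lemma 3.1 of [26], and in classification it holds because $\sqrt\Psi$ and $\sqrt{1-\Psi}$ are Lipschitz.

For uniformly bounded $w$, the mean and variance in the first condition are at most $Cn\|w-w_0\|_{2,\mu}^2$, with $\mu$ the measure of the setting. This is immediate in the Gaussian settings. In the other two, the log likelihood ratio $D$ of one observation is bounded and satisfies $ED^2\le C\|w-w_0\|_{2,\mu}^2$, while $ED=E(e^{-D}-1+D)\le CED^2$.

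For Theorem 2.1, apply (3.3) with $\varepsilon=n^{-1/(2+\gamma)}$ and $l=\lceil CI^2\log_2N\rceil$. Both $l$ and $-\log P(L=l)$ are bounded by powers of $\log n$, and $\varepsilon^{-\gamma}=n\varepsilon^2$. The first condition therefore holds with $\varepsilon_n=\varepsilon(\log n)^c$. By (3.4), with $R$ a large multiple of $n\varepsilon_n^2$, the second holds with $\bar\varepsilon_n=C\varepsilon_n(\log n)^{(d+2)/2}$.

For the first part of Theorem 2.2, choose $\gamma(w_0)<\gamma<\gamma'<1/\rho-2$. By padding the tables we may take $N=\lfloor\varepsilon^{-\gamma}\rfloor$, so that $I$ stays bounded as $\varepsilon\to0$. For large fixed $l$ the right side of (3.3) is then at most $\varepsilon^{-\gamma'}$ for small $\varepsilon$. The preceding argument gives the rate $n^{-1/(2+\gamma')}$ up to a logarithmic factor, which is faster than $n^{-\rho}$.

For a design sampled from $\mu$, truncate $f$ to $[-B,B]$. By Bernstein's inequality and the Borel–Cantelli lemma, the integral in (2.1) relative to $\mu_n$ is almost surely eventually at most $2\varepsilon^2+C\log n/n$. This affects only the logarithmic factors.

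It remains to prove the second part of Theorem 2.2. Suppose that at some fixed depth the posterior mass of the ball of radius $\varepsilon_n=Cn^{-\rho}$ around $w_0$ tends to one. Let $\pi(\varepsilon)$ be the prior mass of the ball of radius $\varepsilon$. We compare numerator and denominator in Bayes's formula, as in [5].

By Markov's inequality, the integral of the likelihood ratio over the $\varepsilon_n$-ball is at most $4\pi(\varepsilon_n)$ with probability at least $3/4$. By Jensen's inequality, its integral over the $\varepsilon$-ball is at least $\pi(\varepsilon)\exp(-n\varepsilon^2/2+\zeta)$, for a centered Gaussian variable $\zeta$. This variable is nonnegative with probability at least $1/2$. For large $n$ the posterior mass of the $\varepsilon_n$-ball exceeds $1/2$ with probability greater than $3/4$. The three events therefore intersect, and

$$
\pi(\varepsilon_n)\ge\tfrac18\pi(\varepsilon)e^{-n\varepsilon^2/2}\qquad\text{for every }\varepsilon>0.
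$$

Take $\varepsilon=\varepsilon_{n/2}$ and iterate along the powers of two. Since $\pi(\varepsilon_n)>0$ for large $n$ and $\rho<1/2$, we find $\pi(\varepsilon_n)\ge\exp(-Cn^{1-2\rho})$ along this sequence. By (3.4) the $\varepsilon_n$-ball meets $\mathcal B_R$, for $R$ a large multiple of $n^{1-2\rho}\asymp\varepsilon_n^{-(1/\rho-2)}$. The last assertion of Theorem 3.2 now gives $\gamma(w_0)\le(1+\eta)(1/\rho-2)$ for every $\eta>0$. Hence $\rho\le1/(2+\gamma(w_0))$.

## 4. Auxiliary results

We first record the analytic properties of $Z$. We then show that successive layers can carry out two elementary operations on a real register, and finally that these operations can run a program.

The reproducing kernel Hilbert space $\mathbb H$ of $Z$ consists of the functions

$$
h_g(t,s)=\int g\phi_{t,s}=\pi^{d/4}e^{ds/2}Eg(t+e^s\zeta/2),\qquad g\in L_2(\mathbb R^d),\tag{4.1}
$$

where $\zeta$ is a standard normal vector, and $\|h_g\|_{\mathbb H}\le\|g\|_2$. By (3.1) and the Cauchy–Schwarz inequality, for $h\in\mathbb H$ and $t\in T$,

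$$
|h(t,s)|\le\|h\|_{\mathbb H},\qquad|h(t,s)-h(t,s')|\le\sqrt d\,\|h\|_{\mathbb H}|s-s'|,\tag{4.2}
$$

and $|h(t,s)-h(0,s)|\le\sqrt{2d}\,\|h\|_{\mathbb H}e^{-s}$.

A *box of level* $k\in\mathbb Z$ is a set $e^k(z+T)\times[k,k+1]$ with $z\in\mathbb Z^d$. Its *box coordinates* $(e^{-k}t-z,s-k)$ range over $[0,1]^{d+1}$. Let $e_\nu$, for $\nu\in\{0,1,\ldots\}^{d+1}$, be the tensor Chebyshev polynomials of this cube, so that $|e_\nu|\le1$.

**LEMMA 4.1.** *There are constants $\varrho>1$ and $C$ such that on every box, in box coordinates, $Z=\sum_\nu\xi_\nu e_\nu$. The coefficients of all boxes are jointly centered Gaussian, with $\operatorname{sd}(\xi_\nu)\le C\varrho^{-2|\nu|}$. Furthermore, for $h\in\mathbb H$, $D\ge1$ and $0<\delta<1/2$,*

$$
-\log P\Bigl(\sup_{T\times[0,D]}|Z-h|\le\delta\Bigr)\le\tfrac12\|h\|_{\mathbb H}^2+CD\Bigl(\log\frac1\delta\Bigr)^{d+2}.
$$

PROOF. By (3.1) the law of $Z$ in box coordinates is the same for every box. Extend $\phi_{t,s}$ to complex arguments, reading $\|t-u\|^2$ as $\sum_i(t_i-u_i)^2$. On bounded sets with $|\operatorname{Im}s|\le1/2$ we have $|\phi_{t,s}(u)|\le Ce^{-c\|u\|^2}$. Thus $(t,s)\mapsto\phi_{t,s}$ is a bounded holomorphic map from a neighborhood of $[0,1]^{d+1}$ into $L_2$. Its Chebyshev coefficients therefore decay geometrically in norm. Integrating them against $\xi$ gives the expansion.

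By the Cameron–Martin inequality (see [27]) the probability in the lemma is at least $\exp(-\|h\|_{\mathbb H}^2/2)$ times its value at $h=0$. The set $T\times[0,D]$ is covered by $\lceil D\rceil$ boxes, and $|Z|\le\delta$ on a box if $|\xi_\nu|\le c\delta\varrho^{-|\nu|}$ for all $\nu$. By Šidák's inequality [20], the probability of an intersection of such symmetric events is at least the product of their probabilities.

Each factor is at least $P(|\zeta_1|\le c'\delta\varrho^{|\nu|})$. Minus its logarithm is at most $C\log(1/\delta)$ for the $O((\log1/\delta)^{d+1})$ indices with $c'\delta\varrho^{|\nu|/2}\le1$. For the other indices it is at most $C\exp(-\varrho^{|\nu|}/2)$, which is summable. □

In the next three lemmas $s_0\in[0,1]$ is fixed, and the constants do not depend on it. Because $0\le S(v)-s_0-v\le e^{-v}$, the inequalities above give

$$
|h(t,S(v))-h(0,s_0+v)|\le C\|h\|_{\mathbb H}e^{-v},\qquad t\in T.\tag{4.3}
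$$

Call $\psi$ *regular on* $F\subset\mathbb R$ *with radius $r$ and bound $D$* if it is holomorphic on the open $r$-neighborhood of $F$ in $\mathbb C$, bounded there by $D$, and real at real points. This neighborhood need not be connected.

**LEMMA 4.2.** *Let $m\in\mathbb N$, and let $\psi$ be regular on $F\subset[m,m+D_2]$ with radius $8m$ and bound $D_1$. Put $D=mD_1\sqrt{D_2+m}$. There is $h\in\mathbb H$ with $\|h\|_{\mathbb H}\le CD$ and*

$$
|h(t,S(v))-\psi(v)|\le CDe^{-m},\qquad t\in T,\ v\in F.
$$

PROOF. Let $\omega$ have Fourier transform $\hat\omega(\lambda)=1-(1-e^{-\lambda^2/2})^m$. Then $\omega$ integrates to one and its moments of orders $1,\ldots,2m-1$ vanish. It is a combination of centered normal densities with variances at most $m$ and total absolute weight at most $2^m$. Hence $\int|\omega(u)|u^{2m}\,du\le(2m)^{2m}$.

Let $\psi_0$ equal $\psi$ at the real points of its domain and zero elsewhere. For $v\in F$ let $p_v$ be the Taylor polynomial of $\psi$ at $v$ of degree $2m-1$. The $j$th Taylor coefficient is at most $D_1(8m)^{-j}$ in absolute value. Treating $|u|\le4m$ and $|u|>4m$ separately, we obtain

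$$
|\psi_0(v+u)-p_v(v+u)|\le3D_1\Bigl(\frac{|u|}{4m}\Bigr)^{2m},\qquad u\in\mathbb R.
$$

Consequently $|\omega*\psi_0-\psi|\le3D_14^{-m}$ on $F$.

The process $Z(0,\cdot)$ is stationary with covariance $\Phi$. The Fourier transform $\hat\Phi(\lambda)$ is a positive multiple of $|\Gamma(d/4+i\lambda/2)|^2$, which is at least $ce^{-2|\lambda|}$ by Stirling's formula. Since $0\le\hat\omega(\lambda)\le me^{-\lambda^2/2}$,

$$
\frac1{2\pi}\int\frac{|\hat\omega\hat\psi_0|^2}{\hat\Phi}\le Cm^2\|\psi_0\|_2^2\le CD^2.
$$

The left side is the square norm of $\omega*\psi_0$ in the reproducing kernel Hilbert space of $Z(0,\cdot)$. There is therefore $h\in\mathbb H$ of norm at most $CD$ with $h(0,s_0+\cdot)=\omega*\psi_0$. Apply (4.3). □

**LEMMA 4.3.** *There is $r>0$, depending only on $d$, with the following property. Let $m\in\mathbb N$, $|\beta|\le1/m$ and $i\le d$. There are a function $\theta$, regular on $\{0\}$ with radius $r$ and bound $1$, with $\theta(0)=0$, and $h\in\mathbb H$ with $\|h\|_{\mathbb H}\le Cm^{d/2}$, such that*

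$$
|h(t,S(\theta(y)))-e^{y+\beta t_i}|\le Ce^{-m},\qquad t\in T,\ -r<y<r.
$$

PROOF. Put $\chi(v)=dS(v)/2+\beta^2e^{2S(v)}/8$. This function is holomorphic on the unit disc and bounded there uniformly in $s_0$ and $\beta$, and $\chi'(0)\ge d/4$. By the inverse function theorem there are $r$ and $\theta$ as stated with $\chi(\theta(y))=\chi(0)+y$.

For $g(u)=\pi^{-d/4}e^{-\chi(0)+\beta u_i}$, the right side of (4.1) at $s=S(v)$ equals $\exp(\chi(v)-\chi(0)+\beta t_i)$. Let $h$ correspond to the restriction of $g$ to $\|u\|\le m$, which has $L_2$-norm at most $Cm^{d/2}$. For $|v|\le1$ the vector $Y=t+e^{S(v)}\zeta/2$ has bounded mean and covariance. The restriction therefore causes an error of at most

$$
CEe^{\|Y\|}1_{\|Y\|>m}\le Ce^{-m}Ee^{2\|Y\|}\le Ce^{-m}.\qquad\square
$$

A *chain of length $p$ and resolution* $K\ge1$ on $T_0\subset T$ is a sequence of functions $x_0=0,x_1,\ldots,x_p$ from $T_0$ to $[-5,5]$ in which each step is of one of two kinds.

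- A *smooth step* is $x_{j+1}=\psi(x_j)$, with $\psi$ regular on $x_j(T_0)$ with radius $1/K$ and bound $5$.
- A *reading step* is $x_{j+1}(t)=x_j(t)+ct_i$, with $|c|\le1$.

**LEMMA 4.4.** *There is a constant $C$, depending only on $B$ and $d$, with the following property. Let a chain of length $p$ and resolution $K$ on $T_0$ satisfy $|x_p|\le1$, and let $l\ge3p+4$ and $m\ge C$ be integers. There are functions $v_0=0,v_1,\ldots,v_l=Bx_p$ on $T_0$ and $h_1,\ldots,h_l\in\mathbb H$ such that $\|h_l\|_{\mathbb H}\le C$ and, for all $j$ and $t\in T_0$,*

$$
\|h_j\|_{\mathbb H}\le Km^C,\qquad|h_j(t,S(v_{j-1}(t)))-v_j(t)|\le Km^Ce^{-m}.
$$

PROOF. We represent a value $x$ of the chain by $v=2m+x\in[m,3m]$. The first layer produces $v_1=2m$, by $2m$ times the function of Lemma 4.3 with $\beta=0$.

A smooth step takes two layers, both supplied by Lemma 4.2:

$$
v\mapsto m+8mK(v-2m+5),\qquad v\mapsto2m+\psi\Bigl(\frac{v-m}{8mK}-5\Bigr).
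$$

For the first we can take $D_1=Cm^2K$ and $D_2=2m$. The second is regular with radius $8m$ on the values produced by the first, with $D_1=3m$ and $D_2=80mK$. In both cases $D\le Km^C$.

A reading step takes three layers. Apply Lemma 4.3 with $\beta=c/m^2$. The first layer is $v\mapsto\theta((v-2m)/m^2)$, which is covered by Lemma 4.2 once $9/m<r$. The second is $20m$ times the function $h$ of Lemma 4.3. Its target value is

$$
20m\exp\bigl((x+ct_i)/m^2\bigr)\in[10m,40m].
$$

The third is $v\mapsto2m+m^2\log(v/(20m))$, again covered by Lemma 4.2. The result is $2m+x+ct_i$. We can also insert any number of layers $v\mapsto v$, and so adjust the total number to $l$.

The last layer must have a bounded norm. The function $\Phi_1(y)=\Phi(y-1)-\Phi(y+1)$ vanishes at zero and has a positive derivative there. It thus has an inverse that is regular on $\{0\}$ with some radius $2r'$ and bound $1$. Append to the chain the smooth step $x\mapsto\Phi_1^{-1}(r'x)$, and take

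$$
h_l(t,s)=\frac B{r'}EZ(t,s)\bigl[Z(0,s_0+2m+1)-Z(0,s_0+2m-1)\bigr].
$$

Then $\|h_l\|_{\mathbb H}\le2B/r'$ and $h_l(0,s_0+2m+y)=(B/r')\Phi_1(y)$. By (4.3) this layer produces $Bx_p$ to the required accuracy. □

We shall store the state of a program in the digits of the register. This device is familiar from the theory of neural networks [3, 21]. Here there is only one register and its operations are analytic, so we need a way to remove the leading digit without disturbing the others. The next lemma contracts every cell of a grid toward its center, moves the cells apart and undoes the contraction.

**LEMMA 4.5.** *Let $M\ge4$ be an integer, $2\le\Lambda\le2M$ and $0<\delta\le1/2$. Suppose a chain of resolution $7M\Lambda$ ends in a function $x:T_0\to(0,1)$ with $\operatorname{dist}(Mx,\mathbb Z)\ge\delta$. For any $c_0,\ldots,c_{M-1}\in[0,1]$ it can be continued to $\{Mx\}+c_{\lfloor Mx\rfloor}$ in $2\lceil\log(1/\delta)/\log\Lambda\rceil+3$ smooth steps.*

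PROOF. For $\lambda>0$ let $U_\lambda$ be the increasing map of $\mathbb R$ that fixes the integers and half-integers and satisfies $\tan\pi U_\lambda(y)=\lambda\tan\pi y$. It commutes with integer translations, and $U_\lambda\circ U_{\lambda'}=U_{\lambda\lambda'}$. With $a=(1-\lambda)/(1+\lambda)$,

$$
U_\lambda(y)=y+\frac{\log(1+ae^{-2\pi iy})-\log(1+ae^{2\pi iy})}{2\pi i}.
$$

For $\lambda=\Lambda^{\pm1}$ we have $|a|\le e^{-2/\Lambda}$. So $U_\lambda$ is holomorphic on $|\operatorname{Im}y|<1/(2\pi\Lambda)$, and there $|U_\lambda(y)-y|\le\log(2\Lambda)\le M$. Hence $x\mapsto U_\lambda(Mx)/M$ is a smooth step on any subset of $[-2,2]$.

We describe the steps by their action on $M$ times the register. Subtracting $1/2$ gives $k+e$, with $k=\lfloor Mx\rfloor$ and $|e|\le1/2-\delta$, so that $|\tan\pi e|\le1/\delta$. Apply $U_{1/\Lambda}$ exactly $\lceil\log(1/\delta)/\log\Lambda\rceil$ times. This gives $k+e'$ with $|e'|\le1/4$.

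Next apply the map that equals $y\mapsto y+k$ on the disc $|y-k|<1/2$, for each $k$. These discs are disjoint, so this is a smooth step, and it gives $2k+e'$. Applying $U_\Lambda$ the same number of times gives $2k+e$.

Finally, on each of the disjoint discs $|y-2k|<1$, let the new value of the register itself be $y-2k+1/2+c_k$. This is again a smooth step, and $e+1/2=\{Mx\}$. □

**LEMMA 4.6.** *Let a program of size $(J,b,N)$ and mesh $Q$ have output $|f|\le B$, and put $I=J(1+b/\log N)^2$. Let $\mu$ be a probability measure on $T$ and let $2\le\Lambda\le2N$. There exist:*

- *a Borel set $T_0$ with $\mu(T\setminus T_0)\le4d/Q$;*
- *a map $z:T_0\to\{0,\ldots,Q\}^d$ with $\|z(t)/Q-t\|_\infty\le1/Q$;*
- *a chain on $T_0$ that ends in $f(z(t))/B$, has resolution at most $28N\Lambda$, and has length at most $CI(1+I\log N/\log\Lambda)$.*

*The constant $C$ depends only on $B$ and $d$.*

PROOF. Let $M$ be the smallest power of four with $M\ge N$. Let $q$ be the smallest integer with $M^q>Q$, and put $\eta=M^{-q}$. We work at resolution $7M\Lambda$.

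*A normal form.* Append instructions that compute the nonnegative integer $Q(f+B)$. Write all integers of the program in complement notation in base $\sqrt M$, with $u\le C(1+b/\log N)$ digits and $u\ge2$. Call any map from two digits to one digit a *gate*.

The school algorithms compute a sum, difference or product with $O(u^2)$ gates, and a binary shift with $O(u)$ gates. A table also takes $O(u)$ gates. Indeed, each digit of its value is a function of the two lowest digits of the argument, multiplied by the indicator that the other digits vanish. The program thus uses at most $CI$ gates.

We form a list $k_1,\ldots,k_{\bar J}\in\{0,\ldots,M-1\}$ with $\bar J\le CI$. Its first $2dq$ entries are the $q$ digits of $z_1$ in base $M$, then $q$ zeros, then the digits of $z_2$, then $q$ zeros, and so on. Each gate, with arguments $a$ and $a'$, contributes one further entry $a+\sqrt Ma'$. Every digit that occurs in the computation is a function of a single entry. Therefore

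$$
k_j=\sum_{i<j}g_{ji}(k_i)\quad(j>2dq),\qquad\frac{f+B}{4B}=\sum_{i\le\bar J}g_i(k_i),\tag{4.4}
$$

for nonnegative functions $g_i$ and nonnegative integer-valued functions $g_{ji}$. Put $g_{ji}=0$ for $j\le2dq$.

*Reading the input.* For $\upsilon\in(0,1)$ put $u_i=Qt_i+\upsilon$ and $z_i=\lfloor u_i\rfloor$. Let $T_0$ be the set where $\operatorname{dist}(u_i,\mathbb Z)\ge2\eta$ for every $i$. The average of $\mu(T\setminus T_0)$ over $\upsilon$ is at most $4d\eta$. Fix a value of $\upsilon$ for which this bound holds.

Suppose the register holds a function $y$ with values in $[0,1)$. An affine step and a reading step with $c=\eta Q$ turn it into $\eta(u_i-\eta y)\in(0,1)$. The number $u_i-\eta y$ has integer part $z_i$ and distance at least $\eta$ from $\mathbb Z$. We can therefore apply $x\mapsto\{Mx\}$ a total of $q$ times, by Lemma 4.5 with $\delta=\eta^2$. The result is $x=u_i-z_i-\eta y$. Another affine step and reading step give

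$$
\eta(u_i-x)=\eta z_i+\eta^2y.
$$

The second reading has cancelled the fractional part of $u_i$, and $y$ has been preserved. Start from $y=0$ and do this for $i=d,\ldots,1$. The register then holds $\sum_{j\le2dq}k_jM^{-j}$.

*Running the program.* Let $k_j^{(i)}=k_j$ for $j\le2dq$, and let $k_j^{(i)}=\sum_{i'<i}g_{ji'}(k_{i'})$ for $j>2dq$ and $i\le j$. Put $o_i=1/4+\sum_{i'<i}g_{i'}(k_{i'})$. By (4.4) and nonnegativity,

$$
k_j^{(i)}\in\{0,\ldots,M-1\},\qquad k_i^{(i)}=k_i,\qquad\tfrac14\le o_i\le\tfrac34.
$$

For $1\le i\le\bar J+1$ define

$$
X_i=\sum_{j=i}^{\bar J}M^{i-1-j}k_j^{(i)}+M^{i-1-\bar J}o_i.
$$

Adding a constant to the register produces $X_1$. For $i\le\bar J$ we have $\lfloor MX_i\rfloor=k_i$ and $\operatorname{dist}(MX_i,\mathbb Z)\ge M^{-\bar J}/4$. Moreover,

$$
X_{i+1}=\{MX_i\}+\sum_{j>i}M^{i-j}g_{ji}(k_i)+M^{i-\bar J}g_i(k_i).
$$

The added term depends only on $k_i$, and lies in $[0,1]$ for the values of $k_i$ that occur. Lemma 4.5 thus takes $X_i$ to $X_{i+1}$. At the end $X_{\bar J+1}=1/2+f/(4B)$, and the step $x\mapsto4x-2$ completes the chain.

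We used Lemma 4.5 at most $2\bar J$ times, always with $\delta\ge M^{-\bar J}/4$, together with $O(d)$ other steps. This gives the bound on the length. □

## 5. Proofs of Theorems 3.1 and 3.2

### 5.1. Prior mass

Truncating the output to $[-B,B]$ preserves (2.1) and changes $I$ by a bounded factor, so we may assume $|f|\le B$. Let $l\ge C_0I^2$ and apply Lemma 4.6 with $\Lambda=2N^{C_0I^2/l}\le2N$. The resulting chain has

$$
K\le56N^{1+C_0I^2/l}\le56N^2,\qquad p\le2Cl/C_0.
$$

For $C_0$ large, $3p+4\le l$. Put $m=\lceil(C_1l\log(K/\varepsilon))^2\rceil$, for a large constant $C_1$.

Consider the event that $s_0\in[0,1]$ and $\sigma_j\in[\sqrt K,2\sqrt K]$ for $1\le j<l$. The first condition says that $A^d\in[e^{-d}/\kappa,1/\kappa]$. By the form of the Gamma and normal densities, the event has probability at least $\exp(-ClK/\kappa^2)$. Fix such values of $s_0$ and $\sigma_j$, and take $h_j$ and $v_j$ from Lemma 4.4.

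With $D=\max_j\|h_j\|_{\mathbb H}+3$, consider the independent events

$$
\sup_{T\times[0,D]}|\sigma_jZ_j-h_j|\le e^{-m},\qquad j=1,\ldots,l.\tag{5.1}
$$

For every $j$ we have $\|h_j/\sigma_j\|_{\mathbb H}^2\le Km^C$. For $j<l$ this follows from $\sigma_j^2\ge K$, and for $j=l$ from $\|h_l\|_{\mathbb H}\le C$. By Lemma 4.1 each event in (5.1) has probability at least $\exp(-Km^C)$. Since $1/\kappa=l^{d+3}$, minus the logarithm of the probability of all the events together is bounded by the right side of (3.3).

Suppose they occur. By (4.2) and induction, $|V_j|\le\|h_j\|_{\mathbb H}+1$ and $S(V_j)\in[0,D]$ on the whole of $T$. In particular $\|W\|_\infty\le C$.

The function $S$ is Lipschitz with constant one. On $T_0$, by (4.2) and Lemma 4.4,

$$
|V_j-v_j|\le Km^C\bigl(|V_{j-1}-v_{j-1}|+e^{-m}\bigr).
$$

Hence, if $C_1$ is large enough,

$$
|W(t)-f(z(t))|\le l(Km^C)^le^{-m}\le\varepsilon,\qquad t\in T_0.
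$$

Together with (2.1) and $\mu(T\setminus T_0)\le4d\varepsilon^2$, this gives $\|W-w_0\|_{2,\mu}\le C\varepsilon$. Theorem 3.1 is proved. □

### 5.2. Entropy and remaining mass

Put $C_2=\sum_\nu\varrho^{-|\nu|}$. Let $l$ be a possible depth with $l^{d+3}\le R$, so that $\kappa R\ge1$. Let $k_0\le R$ be an integer with $e^{-d(k_0+1)}\le\kappa R$, and put $k_1=\lceil C_2\kappa R\rceil+2$. Cover $T\times[k_0,k_0+k_1]$ by boxes, using $\lceil e^{-k}\rceil^d$ boxes of level $k$. Their total number is at most

$$
C(e^{-dk_0}+k_1)\le C\kappa R.
$$

Let $\mathcal Z$ be the set of continuous functions on the union of these boxes whose Chebyshev coefficients on every box are bounded by $\sqrt R\varrho^{-|\nu|}$. Its elements are bounded by $C_2\sqrt R$. By Markov's inequality for polynomials, their derivatives of any fixed order in box coordinates are $O(\sqrt R)$. Truncating at $|\nu|\le C\log(R/\delta)$ and discretizing the coefficients gives

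$$
\log\mathcal N(\delta,\mathcal Z,\|\cdot\|_\infty)\le C\kappa R\Bigl(\log\frac R\delta\Bigr)^{d+2}.\tag{5.2}
$$

Run the recursion (3.2) with $s_0\in[k_0,k_0+1]$, with $|\sigma_j|\le\kappa\sqrt R$ for $j<l$, and with elements of $\mathcal Z$ in place of the $Z_j$. Then $|V_j|\le C_2\kappa R$ for $j<l$, so $S(V_j)\in[k_0,k_0+k_1]$ and the recursion is well defined. Let $\mathcal B_R$ be the set of all outputs, over all admissible $l$ and $k_0$. It is a finite union of continuous images of compact sets, and hence compact.

For large $R$ the event $L^{d+3}>R$ has probability at most $e^{-cR}$. Given $L=l$ with $l^{d+3}\le R$, the same holds for each of the events

$$
A^d>R,\qquad A^d<Re^{-dR},\qquad\max_{j<l}|\tau_j|>\sqrt R.
$$

Outside these events $k_0=\lfloor s_0\rfloor$ is admissible. Given $l$ and $A$, Lemma 4.1 bounds the probability that some $Z_j$ does not restrict to an element of $\mathcal Z$ by

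$$
CR^2\sum_\nu\exp(-cR\varrho^{2|\nu|}).
$$

This proves the first part of (3.4).

For given $l$ and $k_0$, changing $s_0$, the $\sigma_j$ and the layer functions by at most $\delta$ changes the output by at most $(CR)^l\delta$. Choose $\delta=\varepsilon(CR)^{-l}$. By (5.2), the $l$ layers contribute an entropy of at most

$$
Cl\kappa R\Bigl(l\log\frac R\varepsilon\Bigr)^{d+2}=CR\Bigl(\log\frac R\varepsilon\Bigr)^{d+2}.
$$

The scalar parameters and the choice of $l$ and $k_0$ add at most $Cl^2\log(R/\varepsilon)$. This proves the second part of (3.4).

### 5.3. From fields to programs

Let the depth be fixed and let $w\in\mathcal B_R$. Divide every box dyadically into congruent pieces, of order $R^{\eta/2}$ in number. Given $a'>0$, the derivative bounds above show that Taylor polynomials of a degree depending only on $a'$, $\eta$ and $d$ approximate each layer function within $R^{-a'}$ on every piece. The same is true for $S$ on $[-C_2R,C_2R]$, divided into intervals of length of order $R^{-\eta/2}$. The coefficients, rounded to $O(\log R)$ binary digits, fill a bounded number of tables of size at most $R^{1+\eta}$.

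One layer is evaluated at $(t,v)$ as follows. Evaluate $s=S(v)$ from its tables, truncating $v$ and $s$ to their ranges, and let $k$ be the level that contains $s$. Look up $e^{-k}$, rounded downward to $O(\log R)$ binary digits, the number $\lceil e^{-k}\rceil$, and the number of boxes of lower level. From these a bounded number of arithmetic instructions gives approximate box coordinates and the index of the piece. Look up the Taylor coefficients, evaluate the polynomial and multiply by the rounded value of $\sigma_j$.

Since $e^{-k}\le CR^{1/d}$, all layer functions are Lipschitz in $(t,s)$, with constants bounded by a power of $R$. Errors in the input and in the intermediate values are therefore magnified by at most a fixed power of $R$. Choose $a'$ large, and let the mesh and the precision of the arithmetic be large powers of $R$. The resulting program has bounded length, has $b=O(\log R)$, and has error at most $R^{-a}$ uniformly on $T$. This completes the proof of Theorem 3.2. □

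## 6. Proof of Theorem 2.3

Let $\varphi$ be a cardinal B-spline of fixed, sufficiently large degree. For a *level* $j\in\{0,1,\ldots\}^d$ and $k\in\mathbb Z^d$, put $\varphi_{j,k}(t)=\prod_i\varphi(2^{j_i}t_i-k_i)$. We consider only splines whose support meets $T$.

**LEMMA 6.1.** *Let $1\le a\le u$ be integers. Let $g$ be a combination of at most $N\le2^u$ splines $\varphi_{j,k}$, with all $j_i\le u$ and coefficients bounded by $2^u$. There is a program of mesh $Q=2^u$ and size at most $(C(u/a)^{d+1},Cu,CN2^{(d+1)a})$ such that $|f(z)-g(z/Q)|\le2/Q$ for all $z$.*

PROOF. Use the refinement equation to raise every $j_i$ to the next multiple of $a$. This writes $g$ as a combination of at most $CN2^{da}$ splines, with coefficients bounded by $2^{2u}$, on at most $C(u/a)^d$ levels.

At a given point and level only a bounded number of splines are nonzero. Their indices are found by binary shifts, and their values are fixed polynomials in the fractional parts of the numbers $2^{j_i}z_i/Q$.

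An index is a string of $O(u)$ bits. We retrieve its coefficient with a trie, as in [24]. Number the prefixes of lengths $a,2a,\ldots$ of the indices that occur in $g$. A table maps the number of a prefix and the next $a$ bits to the number of the longer prefix, or to zero if that prefix does not occur. After $O(u/a)$ look-ups, in tables of size $CN2^{(d+1)a}$, one more table returns the rounded coefficient. Arithmetic with $O(u)$ binary digits gives the stated accuracy. □

Suppose that $w$ is uniformly within $\varepsilon/2$ of a combination $g$ of $\varepsilon^{-\gamma}(\log1/\varepsilon)^c$ splines, with levels $O(\log1/\varepsilon)$ and coefficients bounded by a power of $1/\varepsilon$. The Lipschitz constant of $g$ is then bounded by a power of $1/\varepsilon$ as well. For $u$ a large multiple of $\log(1/\varepsilon)$, the program of Lemma 6.1 approximates $w$ within $\varepsilon$ relative to every measure. The choice $a=1$ shows that $w\in\mathcal T^\gamma$. The choice $a=\lceil\eta u\rceil$, with $\eta>0$ arbitrarily small, shows that $\gamma(w)\le\gamma$. These two choices give the two assertions in each case below.

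In case (a), for every $N$ there is a combination of $O(N)$ splines with levels $O(\log N)$, coefficients bounded by a power of $N$, and uniform error $O(N^{-1/\gamma})$. This is the adaptive B-spline approximation of Suzuki and Nitanda [22], in the uniform norm.

In case (b), Dũng's representation [8] gives $w=\sum_{j,k}c_{j,k}\varphi_{j,k}$ with $|c_{j,k}|\le C2^{-\alpha(j_1+\cdots+j_d)}$. Keeping the levels with $\sum_ij_i\le r$ retains $O(2^rr^{d-1})$ terms and leaves a uniform error $O(2^{-\alpha r}r^{d-1})$. This is of the required form with $\gamma=1/\alpha$.

In case (c), put $\beta_i=\prod_{j>i}(\alpha_j\wedge1)$. Approximate every coordinate of $g_i$ uniformly within $c\varepsilon^{1/\beta_i}$, using a common mesh. By (a) with $p=\infty$ this takes $O(\varepsilon^{-d_i/(\alpha_i\beta_i)})$ splines, and affine coordinates need only arithmetic. Concatenate the programs, truncating intermediate values to $[0,1]$. The map $g_q\circ\cdots\circ g_{i+1}$ is Hölder of order $\beta_i$, so the total error is at most $\varepsilon$ for small $c$.

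In case (d), approximate $w$ uniformly within $\varepsilon/2$ by a spline quasi-interpolant on a single grid with spacing of order $\varepsilon^{1/\alpha}$. Keep only the splines whose support lies within one grid spacing of the set that carries $\mathcal M$. There are $O(\varepsilon^{-d_0/\alpha})$ of them, and the others do not affect (2.1).

In case (e), use (a) to approximate every $w_i$ uniformly within $\varepsilon$ and every boundary function $v$ uniformly within $\varepsilon^2$. This takes $O(\varepsilon^{-d/\alpha})$ and $O(\varepsilon^{-2(d-1)/\beta})$ splines, respectively. Compute the indicators by comparing $z_k/Q$ with the approximation to $v$. A comparison is correct unless $|t_k-v(t_{-k})|\le2\varepsilon^2$, which happens on a set of Lebesgue measure at most $4\varepsilon^2$. Since the error is bounded everywhere, the left side of (2.1) is $O(\varepsilon^2)$. Replacing $\varepsilon$ by a small multiple of itself finishes the proof. □
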